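# Classification of quasiconjugates without extra parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate functions without extra parameters are known for $H$-, $O$-, and $R$-evenly quasiconvex functions. We ask for which classes of quasiconvex functions a reversible conjugate can exist at all.

We consider classes of evenly quasiconvex functions on $\mathbb R^n$, $n\ge3$, defined by requiring all level sets to lie in a given family. The family is assumed to be closed under intersections, invariant under $SL(n)$, and to contain a proper subset of $\mathbb R^n$ with two linearly independent points. We prove that every order-reversing bijection between two such classes, with order-reversing inverse, comes from
$$f^S(v)=-\inf\{f(x):\langle v,x\rangle\notin S\}$$
for an interval $S$. This holds up to a linear change of variables, an increasing change of values, and one modification at the origin. The two classes are determined at the same time. If the family contains an open half space, only the $H$-, $O$-, and $R$-quasiconjugates occur. If it is invariant under translations, no such bijection exists.

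**Keywords:** quasiconvex optimization, quasiconjugate function, evenly convex set, polarity, order-reversing bijection

## 1 Introduction

Duality in convex optimization rests on the Fenchel conjugate, which reverses order, loses no information about a closed convex function, and keeps the number of variables. Its standard substitute for quasiconvex functions is the $Q$-conjugate [10]
$$f^Q(v,t)=-\inf\{f(x):\langle v,x\rangle\ge t\},$$
which has one variable more than $f$. The extra parameter $t$ can be frozen at $1$, $0$, or $-1$ if the objective function is restricted accordingly. This gives the $H$-quasiconjugate [15], the $O$-quasiconjugate [11], and the $R$-quasiconjugate [16]. Suzuki [14], continuing [19], develops strong duality and optimality conditions for these three types in parallel.

Each type covers only part of the quasiconvex functions, and all three come from one formula. It is therefore natural to ask whether a different construction gives a reversible conjugate without extra parameters on a larger class, or on some other class.

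When the class is prescribed, many uniqueness theorems for dualities are known. They concern convex functions [3], convex bodies with the origin in their interior [7], closed convex sets containing the origin [2, 13], unit balls of norms [9], closed convex cones [12], and pseudo-cones [18]. In the opposite direction, any symmetric relation produces a class with a duality [4, 17], so no classification is possible without an invariance requirement. To our knowledge, the linearly invariant classes that admit a duality have not been determined.

In this paper, we determine both the class and the duality. We work in dimension at least three, with classes defined by a family of evenly convex level sets. The family must be closed under intersections, invariant under $SL(n)$, and contain a proper set that does not lie in a line through the origin. Only the classes are assumed to be invariant. The duality is an arbitrary order-reversing bijection with order-reversing inverse, and no covariance or continuity is required of it.

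We show that every such duality is described by a single interval $S\subset\mathbb R$ (Theorems 3 and 4). Up to scaling there are three open half lines, and they give the $H$-, $O$-, and $R$-quasiconjugates. The main idea is to transport the action of $SL(n)$ through the duality and to use elements of order three. This avoids any description of the admissible families themselves.

Section 2 contains definitions and the known results that we use. Section 3 studies order automorphisms of invariant families. Section 4 proves the classification and discusses its assumptions.

## 2 Preliminaries

Throughout, dimensions are at least three unless stated otherwise. We write $\overline{\mathbb R}=[-\infty,\infty]$ and $\mathrm{lev}(f,\le,\alpha)=\{x:f(x)\le\alpha\}$, and similarly for $<$. The groups $SL(n)$, $GL(n)$, and $PGL(n)$ are taken over $\mathbb R$, and $[g]$ is the class of $g$ in $PGL(n)$.

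A set is *evenly convex* if it is an intersection of open half spaces. This includes $\emptyset$, $\mathbb R^n$, and all open or closed convex sets. For an evenly convex set $K$, the definition immediately gives:

- **(E1)** If $x\in K$ and $z\in\mathrm{cl}\,K$, then the half-open segment $[x,z)$ lies in $K$.
- **(E2)** If $K$ contains an affine hyperplane with normal $v$, then $K=\{x:\langle v,x\rangle\in S\}$ for an interval $S$.

An *interval* is a convex subset of a line. We use two elementary properties:

- **(I1)** The intersection of three intervals in a line is the intersection of two of them.
- **(I2)** If three intervals in a line strictly contain a nonempty interval $Z$, then two of them share a point outside $Z$.

**Definition 1.** A family $\mathcal L$ of evenly convex subsets of $\mathbb R^n$ is *admissible* if:

- **(A1)** $\mathbb R^n\in\mathcal L$, and $\mathcal L$ is closed under arbitrary intersections;
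- **(A2)** $gK\in\mathcal L$ for all $K\in\mathcal L$ and $g\in SL(n)$;
- **(A3)** some member other than $\mathbb R^n$ contains two linearly independent points.

The corresponding class of quasiconvex functions is
$$\mathcal F(\mathcal L)=\{f:\mathbb R^n\to\overline{\mathbb R}\ :\ \mathrm{lev}(f,\le,\alpha)\in\mathcal L\text{ for all }\alpha\in\mathbb R\}.$$

The evenly quasiconvex functions, the lower semicontinuous quasiconvex functions, and the $H$-, $O$-, and $R$-evenly quasiconvex functions are classes of this form. In the last three cases, the level sets are intersections of sets $\{x:\langle v,x\rangle<\varepsilon\}$ with $\varepsilon=1$, $0$, and $-1$, respectively, with $\emptyset$ allowed by convention.

Both $\mathcal L$ and $\mathcal F(\mathcal L)$ are complete lattices. A *duality* between ordered sets is a bijection $\Phi$ such that $a\le b$ if and only if $\Phi(b)\le\Phi(a)$.

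Let $S\ne\mathbb R$ be a nonempty interval in $\mathbb R$. For $X\subset\mathbb R^n$ and $f:\mathbb R^n\to\overline{\mathbb R}$, define
$$X^S=\{v:\langle v,x\rangle\in S\text{ for all }x\in X\},\qquad \mathcal L_S=\{X^S:X\subset\mathbb R^n\},$$
$$f^S(v)=-\inf\{f(x):\langle v,x\rangle\notin S\}.$$
If $0\notin S$, we also put $\mathcal L_S^+=\mathcal L_S\cup\{\{0\}\}$. These families are admissible and invariant under $GL(n)$. The next statement is an instance of conjugation by level sets [17].

**Proposition 1.** *The maps $K\mapsto K^S$ and $f\mapsto f^S$ are dualities of $\mathcal L_S$ and $\mathcal F(\mathcal L_S)$ onto themselves. If $0\notin S$, then $\mathcal L_S^+$ and $\mathcal F(\mathcal L_S^+)$ also admit dualities onto themselves.*

*Proof.* Both maps reverse order. We have $X\subset X^{SS}$, and hence $X^{SSS}=X^S$. Also $f^{SS}\le f$ and $\mathrm{lev}(f^S,\le,\alpha)=\mathrm{lev}(f,<,-\alpha)^S$.

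Let $f\in\mathcal F(\mathcal L_S)$ and $f(x)>\alpha$. There is $v$ with $\mathrm{lev}(f,\le,\alpha)\subset\{v\}^S$ and $\langle v,x\rangle\notin S$. Then $f^S(v)\le-\alpha$ and $f^{SS}(x)\ge\alpha$. Thus $f^{SS}=f$.

For $\mathcal L_S^+$, use the same argument with the symmetric relation "$\langle v,x\rangle\in S$ or $v=x=0$". □

For nonzero $x$ and $v$, let
$$G_x=\{g\in SL(n):gx=x\},\qquad G^v=\{g\in SL(n):g^{\mathsf T}v=v\}.$$
Since $n\ge3$, the following hold.

- **(G1)** $SL(n)$ is transitive on ordered pairs of linearly independent vectors. In particular, $G_x$ is transitive on $\mathbb R^n\setminus\mathbb Rx$. The orbits of $G^v$ are $\{0\}$, $v^\perp\setminus\{0\}$, and the hyperplanes $\{x:\langle v,x\rangle=s\}$ with $s\ne0$.
- **(G2)** Each of $SL(n)$, $G_x$, and $G^v$ is generated by its elements of order three.

To see (G2), recall that proper normal subgroups of $SL(k)$, $k\ge2$, are central. This settles $SL(k)$. The groups $G_x$ and $G^v$ are isomorphic to $SL(n-1)\ltimes\mathbb R^{n-1}$. A normal subgroup containing the first factor contains its commutators with the second, and these generate the second factor.

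We need the fundamental theorems of affine and projective geometry.

**Theorem 1.** [5] *A bijection of $\mathbb R^n$, $n\ge2$, that maps lines onto lines is affine. A bijection of the projective space of $\mathbb R^n$, $n\ge3$, that maps projective lines onto projective lines is given by an element of $PGL(n)$.*

We also need a special case of Theorem (A) of Borel and Tits.

**Theorem 2.** [6] *Let $k$ be $\mathbb R$ or $\mathbb C$, and let $\mathbf G$ be an absolutely simple adjoint algebraic group over $k$. Let $\rho:SL(n)\to\mathbf G(k)$ be a homomorphism of abstract groups with Zariski dense image. Then $\rho=\beta\circ\varphi$, where $\varphi:\mathbb R\to k$ is a field homomorphism applied entrywise, and $\beta:\mathbf{SL}_n\to\mathbf G$ is an isogeny defined over $k$.*

**Lemma 1.** *Let $\rho:SL(n)\to PGL(m)$ be a nontrivial homomorphism of abstract groups. Then $m\ge n$. If $m=n$, there is $B\in GL(n)$ such that either $\rho(g)=[BgB^{-1}]$ for all $g$, or $\rho(g)=[Bg^{-\mathsf T}B^{-1}]$ for all $g$.*

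*Proof.* Let $\mathbf Z$ be the Zariski closure of the image in $\mathbf{PGL}_m(\mathbb C)$. The group $SL(n)$ is perfect and has no proper subgroup of finite index. Hence $\mathbf Z$ is connected and not solvable, and so it has a simple adjoint quotient. By Theorem 2 with $k=\mathbb C$, this quotient has dimension $n^2-1$. Thus $m\ge n$, and the image is Zariski dense if $m=n$.

In that case, apply Theorem 2 with $k=\mathbb R$. The only field endomorphism of $\mathbb R$ is the identity. An isogeny $\mathbf{SL}_n\to\mathbf{PGL}_n$ over $\mathbb R$ is the canonical projection followed by an automorphism over $\mathbb R$, and so it has one of the two stated forms. □

## 3 Order automorphisms of admissible families

Let $\mathcal L$ be admissible, and let $\mathrm{Aut}\,\mathcal L$ be its group of order automorphisms. We denote by $h(X)$ the smallest member containing $X$, and abbreviate $h(\{x\})$ and $h(\{x,y\})$ to $h(x)$ and $h(x,y)$. The join in $\mathcal L$ is $K\vee K'=h(K\cup K')$.

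A member is *thin* if it lies in a line through the origin, and *thick* otherwise. It is *null* if it is contained in $\{0\}$. The word "independent" always means linearly independent.

**Lemma 2.** *The following statements hold.*

(i) *If $x,y$ are independent, then $h(x,y)\subset\mathrm{span}\{x,y\}$.*

(ii) *If $X$ lies in a line $\ell$ through the origin, then $h(X)\subset\ell$ or $h(X)=\mathbb R^n$.*

(iii) *There is an interval $I\ni1$, closed under multiplication, such that $h(x)=Ix$ for all $x\ne0$.*

(iv) *For $x\ne0$, the set $r(x)=h(x,y)\cap\mathbb Rx$ is the same for all $y$ independent of $x$. It is the intersection of two thick members, and hence belongs to $\mathcal L$.*

*Proof.* (i) Let $K=h(x,y)$. By (A3) and (G1), $K\ne\mathbb R^n$. Suppose that $z\in K\setminus\mathrm{span}\{x,y\}$, and choose a linear hyperplane $P$ containing $x,y$ but not $z$. The transvections that fix $P$ pointwise preserve $K$, so $z+P\subset K$.

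By (G1), the hull of every independent pair then contains a translate of a linear hyperplane through that pair. Apply this to $z,z+x\in K$. We find that $K$ contains two nonparallel affine hyperplanes. By (E2), $K=\mathbb R^n$, a contradiction.

(ii) If $\ell=\mathbb Rx$, then $h(X)$ is convex and invariant under $G_x$. The claim follows from (G1).

(iii) and (iv). Let $x,y,z$ be independent. By (i),
$$h(x)\subset h(x,y)\cap h(x,z)\subset\mathbb Rx.$$
By (G1), $h(x)=Ix$ and $h(x,y)\cap\mathbb Rx=Jx$ for intervals $I,J$ that do not depend on the points. Hence $r(x)=h(x,y)\cap h(x,z)$. For nonzero $t\in I$, the inclusion $h(tx)\subset h(x)$ gives $tI\subset I$. □

In particular, the least member of $\mathcal L$ is null. We say that $\mathcal L$ is of *affine type* if $h(x,y)$ lies in the affine line through $x$ and $y$ for all independent $x,y$. Otherwise, $\mathcal L$ is of *conic type*.

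### 3.1 For families of conic type

In this subsection, $\mathcal L$ is of conic type. A *ray* is a set $(0,\infty)x$ with $x\ne0$.

**Lemma 3.** *For $E=(0,1]$ or for $E=[1,\infty)$, every thick member $K$ satisfies $EK\subset K$.*

*Proof.* By Lemma 2 (i) and (G1), there are $a,b$ with $a+b\ne1$ such that $ax+by\in h(x,y)$ for all independent $x,y$.

Let $K$ be thick and $x\in K\setminus\{0\}$. By convexity, $x$ is a limit of points $y\in K$ independent of $x$. Hence $(a+b)x\in\mathrm{cl}\,K$. Fix $t>0$ strictly between $1$ and $a+b$. By (E1), $tK\subset K$. Iteration and convexity complete the proof. □

**Lemma 4.** *Every $\sigma\in\mathrm{Aut}\,\mathcal L$ maps thin members to thin members and thick members to thick members.*

*Proof.* It suffices to describe thickness in terms of the order.

Suppose first that $I\ne\{1\}$. We claim that $K$ is thick if and only if it contains infinitely many members whose pairwise intersections all coincide. If $x,y\in K$ are independent, the members $Iz$, $z\in[x,y]$, form such a family.

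Conversely, let $K$ be thin, and consider members contained in $K$ with common pairwise intersection $Z$. If $Z\ne\emptyset$, there are at most three by (I2). Suppose that $Z=\emptyset$. Since $I$ is closed under multiplication, it contains $(0,1]$ or $[1,\infty)$. Hence two members that meet the same ray intersect. So at most two members of the family are non-null, and the family is finite.

Suppose next that $I=\{1\}$. The atoms of $\mathcal L$ are the sets $\{x\}$ with $x\ne0$, together with $\{0\}$ if it is a member. We claim that $K$ is thick if and only if it contains uncountably many members, each containing at least two atoms, such that any two share at most one atom.

If $x,y\in K$ are independent, the members $r(z)$, $z\in[x,y]$, form such a family, because $Ez\subset r(z)\subset K\cap\mathbb Rz$. If $K$ is thin, such a family consists of nondegenerate intervals with disjoint interiors, and is countable. □

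Countability arguments of this kind are used for lattices of convex bodies in [1, 8].

**Proposition 2.** *Let $\mathcal L$ be of conic type. There is a homomorphism $\pi:\mathrm{Aut}\,\mathcal L\to PGL(n)$ with the following property. If $\sigma^3=\mathrm{id}$, $x\ne0$, and $\pi(\sigma)$ fixes the line $\mathbb Rx$, then $\sigma(r(x))=r(x)$.*

*Proof.* Let $K,K'$ be thin. By Lemma 2 (i) and (ii), they fail to lie in a common line through the origin if and only if there are members $L\subset K$ and $L'\subset K'$ such that $L\vee L'$ is thick and different from $\mathbb R^n$. By Lemma 4, automorphisms preserve this relation.

A thin member is null exactly when it lies in a common line with every thin member, so nullity is also preserved. Therefore each $\sigma$ induces a permutation $\pi(\sigma)$ of the lines through the origin, such that non-null members in $\ell$ are mapped to non-null members in $\pi(\sigma)\ell$. Clearly $\pi$ is a homomorphism.

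We claim that three distinct lines $\ell_1,\ell_2,\ell_3$ through the origin are coplanar if and only if the following holds:

> There are non-null members $K_1\subset\ell_1$ and $K_2\subset\ell_2$ such that, for all non-null members $L_1\subset K_1$ and $L_2\subset K_2$, the join $L_1\vee L_2$ contains a non-null member lying in $\ell_3$.

If this holds, take $L_i=h(x_i)$ with $x_i\in K_i\setminus\{0\}$. Coplanarity follows from Lemma 2 (i).

Conversely, if the lines are coplanar, choose nonzero $x_i\in\ell_i$, $i=1,2$, with $x_1+x_2\in\ell_3$, and put $K_i=Ix_i$. Every non-null member $L_i\subset K_i$ contains a positive multiple of $x_i$. This is clear if $I\subset[0,\infty)$, and otherwise $L_i$ meets both rays of $\ell_i$. The segment between these two multiples meets $\ell_3$ at a point $z\ne0$, and $h(z)\subset L_1\vee L_2$.

This proves the claim. By Theorem 1, $\pi(\sigma)\in PGL(n)$.

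Now let $\sigma^3=\mathrm{id}$ and $\pi(\sigma)\ell=\ell$, where $\ell=\mathbb Rx$. Put $K_j=\sigma^j(r(x))$ for $j=0,1,2$, and $Z=K_0\cap K_1\cap K_2$. The sets $K_j$ are non-null intervals in $\ell$, and $\sigma(Z)=Z$. By (I1), one pairwise intersection equals $Z$. Applying $\sigma$, all three do.

By Lemmas 2 (iv) and 4, each $K_j$ is an intersection of two thick members. Hence $EK_j\subset K_j$. Two of the $K_j$ meet the same ray, and therefore they intersect. Thus $Z\ne\emptyset$. If $K_0\ne Z$, then all three $K_j$ strictly contain $Z$, contrary to (I2). Hence $K_0=Z$, and $\sigma$ fixes $K_0$. □

### 3.2 For families of affine type

If $\mathcal L$ is of affine type, then $h(x)=r(x)=\{x\}$ for every $x\ne0$.

**Proposition 3.** *Let $\mathcal L$ be of affine type. There is a homomorphism $\sigma\mapsto\varphi_\sigma$ from $\mathrm{Aut}\,\mathcal L$ to the group of affine bijections of $\mathbb R^n$ such that $\sigma(\{x\})=\{\varphi_\sigma(x)\}$ for all $x\ne0$.*

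*Proof.* The atoms are the singletons of a set $X$, which is $\mathbb R^n$ or $\mathbb R^n\setminus\{0\}$. So $\sigma$ induces a permutation $\varphi$ of $X$. It suffices to show that $\varphi$ is the restriction of an affine bijection.

Call two distinct points $x,y\in X$ *linked* if $h(x,y)\ne\mathbb R^n$. This relation is preserved by $\varphi$ and $\varphi^{-1}$. Independent points are linked. By assumption and Lemma 2 (ii), the hull of a linked pair lies in the affine line through it. Consequently, if $x,y$ are linked and $z\in[x,y]\cap X$, then $\varphi(x),\varphi(y),\varphi(z)$ are collinear. In particular, every line missing the origin is mapped into a line.

Suppose that $x$ and $-tx$ are linked for some $x\ne0$ and $t>0$. By (A2), every bounded subset of a line through the origin then lies in a thin member. Hence $X=\mathbb R^n$ and all pairs are linked. So $\varphi$ maps every line into a line.

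Otherwise, no two points on opposite rays are linked. If $0\in X$, then $0$ is linked either to all other points or to none, and no nonzero point has this property. Hence $\varphi(0)=0$. If $0\notin X$, define $\varphi(0)=0$. Two distinct nonzero points are dependent exactly when they are not linked, or when there is a third nonzero point linked to neither of them. Thus $\varphi$ also maps lines through the origin into lines.

The same arguments apply to $\varphi^{-1}$. By Theorem 1, $\varphi$ is affine. □

For families of affine type, we define $\pi(\sigma)\in PGL(n)$ as the class of the linear part of $\varphi_\sigma$.

## 4 Classification of quasiconjugates

### 4.1 For level sets

**Theorem 3.** *Let $\mathcal L$ and $\mathcal M$ be admissible families in $\mathbb R^n$ and $\mathbb R^m$, where $n,m\ge3$, and let $\Phi:\mathcal L\to\mathcal M$ be a duality. Then $m=n$, and there are $B\in GL(n)$ and a nonempty interval $S\subsetneq\mathbb R$ such that one of the following holds:*

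(i) *$\mathcal L=\mathcal M=\mathcal L_S$, and $\Phi(K)=BK^S$ for all $K\in\mathcal L$;*

(ii) *$0\notin S$, $\mathcal L=\mathcal M=\mathcal L_S^+$, $\Phi(\{0\})=\{0\}$, and $\Phi(K)=BK^S$ for all other $K\in\mathcal L$.*

*Proof.* We use the symbols $h$ and $r$ for both families. For $x\in\mathbb R^n$ and $v\in\mathbb R^m$, put
$$M^x=\Phi(h(x)),\qquad M_v=\Phi^{-1}(h(v)).$$
Since $\Phi$ is a duality,
$$v\in M^x\iff x\in M_v.\tag{1}$$
Every member is the join of the hulls of its points. Hence
$$\Phi(K)=\bigcap_{x\in K}M^x,\qquad \Phi^{-1}(K')=\bigcap_{v\in K'}M_v.\tag{2}$$

For $v\ne0$, put $N_v=\Phi^{-1}(r(v))$. Then $N_v\subset M_v\ne\mathbb R^n$, because $h(v)$ is not the least member of $\mathcal M$. If $v,w$ are independent, then $r(v)\vee r(w)=h(v,w)$, and so
$$N_v\cap N_w=\Phi^{-1}(h(v,w)).\tag{3}$$
By Lemma 2 (i), the right side takes infinitely many values as $w$ varies. Therefore $N_v$ is not null. The only $SL(n)$-invariant convex sets are $\emptyset$, $\{0\}$, and $\mathbb R^n$. Thus
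$$N_v\text{ is not invariant under }SL(n)\qquad(v\ne0).\tag{4}$$

*Step 1: the dimensions agree.* For $g\in SL(n)$, define $\sigma_g\in\mathrm{Aut}\,\mathcal M$ by
$$\sigma_g(K')=\Phi(g\,\Phi^{-1}(K')).$$
Then $\rho(g)=\pi(\sigma_g)$ is a homomorphism from $SL(n)$ to $PGL(m)$.

Suppose that $\rho$ is trivial, and let $g$ have order three. If $\mathcal M$ is of conic type, Proposition 2 gives $\sigma_g(r(v))=r(v)$ for all $v\ne0$. If $\mathcal M$ is of affine type, $\varphi_{\sigma_g}$ has scalar linear part and its cube is the identity. So it is the identity, and the same conclusion holds. In both cases $gN_v=N_v$. By (G2), this contradicts (4).

Hence $\rho$ is nontrivial, and $m\ge n$ by Lemma 1. Applying this to $\Phi^{-1}$ gives $m=n$. Thus $\rho$ has one of the two forms in Lemma 1, with some $B\in GL(n)$.

*Step 2: invariance of $N_v$.* We show that, for $v\neq0$,
$$g^3=1\ \text{ and }\ \rho(g)\,\mathbb Rv=\mathbb Rv\quad\Longrightarrow\quad gN_v=N_v.\tag{5}$$
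If $\mathcal M$ is of conic type, this is Proposition 2.

Let $\mathcal M$ be of affine type, and write $\varphi_g=\varphi_{\sigma_g}$. The linear part of $\varphi_g$ is $BgB^{-1}$ or $Bg^{-\mathsf T}B^{-1}$, multiplied by a scalar $\chi(g)$. Since $\chi$ is a homomorphism and $SL(n)$ is perfect, $\chi=1$.

Let $d_i\in SL(n)$ be diagonal, with $i$-th entry $2^{1-n}$ and all other diagonal entries equal to $2$. The linear part of $\varphi_{d_i}$ does not have the eigenvalue $1$, so $\varphi_{d_i}$ has a unique fixed point. The matrices $d_i$ commute, so this is the same point $v_0$ for all $i$. Since $n\ge3$, every elementary matrix commutes with some $d_i$. Elementary matrices generate $SL(n)$, and hence every $\varphi_g$ fixes $v_0$.

If $v_0\ne0$, then every $\sigma_g$ fixes $r(v_0)=\{v_0\}$, contrary to (4). Thus all $\varphi_g$ are linear. Under the hypothesis of (5), we have $\varphi_g(v)=\lambda v$ with $\lambda^3=1$. Hence $\lambda=1$, and (5) follows.

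*Step 3: the sets $M_v$ are slabs.* Suppose that $\rho(g)=[BgB^{-1}]$. By (5) and (G2), $N_v$ is invariant under $G_{B^{-1}v}$. Since $N_v\ne\mathbb R^n$, (G1) gives $N_v\subset\mathbb RB^{-1}v$. Then the left side of (3) is always null, although it takes infinitely many values. This is impossible.

Therefore $\rho(g)=[Bg^{-\mathsf T}B^{-1}]$. By (5) and (G2), $N_v$ is invariant under $G^{B^{-1}v}$. Since $N_v$ is convex and not null, (G1) shows that it contains an affine hyperplane with normal $B^{-1}v$. The same is true of $M_v$. By (E2),
$$M_v=\{x:\langle B^{-1}v,x\rangle\in S_v\}\qquad(v\ne0)$$
for nonempty intervals $S_v\ne\mathbb R$.

Replace $\Phi$ by $B^{-1}\Phi$ and $\mathcal M$ by the admissible family $B^{-1}\mathcal M$. Since $\mathcal L_S$ and $\mathcal L_S^+$ are $GL(n)$-invariant, it suffices to prove the theorem for this duality, with $B$ the identity. We now have
$$M_v=\{x:\langle v,x\rangle\in S_v\}\qquad(v\ne0).\tag{6}$$
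Applying Steps 1 to 3 to $\Phi^{-1}$, we obtain $C\in GL(n)$ and nonempty intervals $S^x\ne\mathbb R$ such that
$$M^x=\{v:\langle v,Cx\rangle\in S^x\}\qquad(x\ne0).\tag{7}$$

*Step 4: $C$ is scalar.* Let $z\ne0$, and choose $x\ne-z$ such that $Cx$ and $z$ are independent. Choose $s\in S^x$, and consider the affine subspace
$$W=\{v:\langle v,Cx\rangle=s,\ \langle v,z\rangle=0\},$$
which has dimension $n-2\ge1$.

For nonzero $v\in W$, (7) and (1) give $x\in M_v$. By (6), $x+z\in M_v$, and hence $v\in M^{x+z}$. By convexity, $W\subset M^{x+z}$. Since $S^{x+z}\ne\mathbb R$, the function $\langle\cdot,C(x+z)\rangle$ is constant on $W$. It follows that
$$Cz\in\mathrm{span}\{Cx,z\}.$$
Two choices of $x$ that give different planes show that $Cz\in\mathbb Rz$. This holds for every $z$, so $C$ is scalar. After rescaling the intervals $S^x$, we may take $C$ to be the identity.

*Step 5: there is only one interval.* By (1), (6), and (7), for nonzero $x$ and $v$,
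$$\langle v,x\rangle\in S_v\iff\langle v,x\rangle\in S^x.$$
Given independent $v,w$ and $s\in\mathbb R$, there is $x\ne0$ with $\langle v,x\rangle=\langle w,x\rangle=s$. Hence $S_v=S_w$. So all $S_v$ are equal to one interval $S$, and then all $S^x$ are equal to $S$ as well. Consequently,
$$x\in M_v\iff\langle v,x\rangle\in S\qquad\text{for all }(x,v)\ne(0,0).$$

If this equivalence also holds at $(0,0)$, then (2) and (A1) give (i). This is always the case when $0\in S$, because $M_0$ is convex. In the remaining case, $0\notin S$ and $M_0=M^0=\{0\}$. Then (2) and (A1) give (ii). □

### 4.2 For quasiconvex functions

**Theorem 4.** *Let $\mathcal L$ and $\mathcal M$ be admissible families in $\mathbb R^n$ and $\mathbb R^m$, where $n,m\ge3$, and let $T:\mathcal F(\mathcal L)\to\mathcal F(\mathcal M)$ be a duality. Then $m=n$, and there are $A\in GL(n)$, an increasing bijection $\theta$ of $\overline{\mathbb R}$, and a nonempty interval $S\subsetneq\mathbb R$ such that one of the following holds:*

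(i) *$\mathcal L=\mathcal M=\mathcal L_S$, and for all $f\in\mathcal F(\mathcal L)$ and $v\in\mathbb R^n$,*
$$Tf(v)=\theta\big(f^S(Av)\big);$$

(ii) *$0\notin S$, $\mathcal L=\mathcal M=\mathcal L_S^+$, the same formula holds for $v\ne0$, and $Tf(0)=\theta(-\inf_{x\ne0}f(x))$.*

*Proof.* The join in $\mathcal F(\mathcal L)$ is the pointwise supremum. We denote the meet by $\sqcap$. For $K\in\mathcal L$, let $\iota_K$ equal $-\infty$ on $K$ and $\infty$ elsewhere. For $\alpha\in\overline{\mathbb R}$, let $k_\alpha$ equal $-\infty$ on the least member of $\mathcal L$ and $\alpha$ elsewhere. These functions belong to $\mathcal F(\mathcal L)$, and $f\sqcap k_\alpha=\min\{f,\alpha\}$. We use the same notation for $\mathcal M$.

An element of a lattice is *neutral* if, together with any two elements, it generates a distributive sublattice. Dualities preserve neutrality. An element comparable with every element is neutral.

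*Step 1: a sufficient condition for neutrality.* The nondecreasing maps $\alpha\mapsto K_\alpha$ from $\mathbb R$ to $\mathcal L$ form a lattice under pointwise operations. Assign to such a map the function
$$x\mapsto\inf\{\alpha:x\in K_\alpha\}.$$
This assignment is onto $\mathcal F(\mathcal L)$. It sends intersections to maxima and joins to $\sqcap$. Hence $f$ is neutral if each of its level sets is comparable with all members of $\mathcal L$. In particular, every $k_\alpha$ is neutral.

*Step 2: necessary conditions for neutrality.* Let $f$ be neutral, and suppose that $K=\mathrm{lev}(f,\le,\alpha)$ contains $z\ne0$. Let $w$ be independent of $z$, and put $x=2w-z$ and $y=3w-2z$. Then $x,y$ are independent, and $w\in[z,x]\cap[z,y]$. By Lemma 2 (iii), $Z=h(x)\cap h(y)$ is $\{0\}$ if $0\in I$ and is empty otherwise. In both cases $Z\subset K$. Distributivity gives
$$f\sqcap\iota_Z=\max\{f\sqcap\iota_{h(x)},\ f\sqcap\iota_{h(y)}\}.$$
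By quasiconvexity, the right side is at most $\alpha$ at $w$. The left side majorizes the element of $\mathcal F(\mathcal L)$ that equals $-\infty$ on $K$ and $f$ elsewhere. Hence $w\in K$. Since $w$ was arbitrary, $K=\mathbb R^n$. Thus $f$ has a constant value $b$ outside the origin, and $f(0)\le b$.

We next show:
$$\text{if }f(0)<b,\text{ then every nonempty member of }\mathcal L\text{ contains }0.\tag{8}$$
Otherwise $0\notin I$ and $\emptyset\in\mathcal L$. For $x\ne0$, distributivity gives
$$\max\{f,\ \iota_{h(x)}\sqcap\iota_{h(-x)}\}=\max\{f,\iota_{h(x)}\}\sqcap\max\{f,\iota_{h(-x)}\}.$$
The left side equals $f(0)$ at the origin, whereas the right side majorizes the constant function $k_b=b$. This proves (8).

*Step 3: the neutral elements are exactly the functions $k_\alpha$.* Suppose that a neutral $f$ is not of this form. Then $\emptyset,\{0\}\in\mathcal L$ and $f(0)<b$. By (8) and Step 1, every element of $\mathcal F(\mathcal L)$ that majorizes $\iota_{\{0\}}$ is neutral. Moreover, $\iota_{\{0\}}$ is not the greatest element.

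Hence $f'=T\iota_{\{0\}}$ is not identically $-\infty$, and every minorant of $f'$ in $\mathcal F(\mathcal M)$ is neutral. By Step 2, $f'$ has a constant value $b'>-\infty$ outside the origin. Choose a real $\beta\le b'$ and a member $K'\in\mathcal M$ as in (A3). By (8), either $f'(0)=b'$ or $0\in K'$. Thus $\min\{\iota_{K'},\beta\}\le f'$. But this minorant is not neutral by Step 2, a contradiction.

The same argument applies to $\mathcal M$. Therefore
$$Tk_\alpha=k_{\theta(-\alpha)}\tag{9}$$
for an increasing bijection $\theta$ of $\overline{\mathbb R}$.

*Step 4: the functions $\iota_K$ are preserved.* For $f\in\mathcal F(\mathcal L)$, the following are equivalent:

- (a) $f=\iota_K$ for some $K\in\mathcal L$;
- (b) for all $\alpha\in\mathbb R$ and $g\in\mathcal F(\mathcal L)$, $\max\{g,k_\alpha\}=\max\{f,k_\alpha\}$ implies $g\ge f$;
- (c) for all $\alpha\in\mathbb R$ and $g\in\mathcal F(\mathcal L)$, $g\sqcap k_\alpha=f\sqcap k_\alpha$ implies $g\le f$.

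Clearly (a) implies (b) and (c). In (b), take $g=-\infty$ on $\mathrm{lev}(f,\le,\alpha)$ and $g=f$ elsewhere. In (c), take $g=f$ on this level set and $g=\infty$ elsewhere. In either case, letting $\alpha$ vary shows that $f$ takes no real value, which is (a).

By (9), $T$ and $T^{-1}$ interchange (b) and (c). Hence $T\iota_K=\iota_{\Phi(K)}$ for a duality $\Phi:\mathcal L\to\mathcal M$.

*Step 5: the formula.* Every $f\in\mathcal F(\mathcal L)$ satisfies
$$f=\inf_{x\in\mathbb R^n}\max\{\iota_{h(x)},\ k_{f(x)}\}.$$
A duality interchanges arbitrary meets and joins. By (9),
$$Tf=\sup_{x\in\mathbb R^n}\min\{\iota_{\Phi(h(x))},\ \theta(-f(x))\}.$$
That is,
$$Tf(v)=\theta\big(-\inf\{f(x):v\notin\Phi(h(x))\}\big).$$
Theorem 3 now gives the assertion, with $A=B^{-1}$. □

Together with Proposition 1, this shows that $\mathcal F(\mathcal L)$ admits a duality onto a class $\mathcal F(\mathcal M)$, with $\mathcal L$ and $\mathcal M$ admissible, if and only if $\mathcal L$ is one of the families $\mathcal L_S$ or $\mathcal L_S^+$.

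### 4.3 The three types of quasiconjugates

**Corollary 1.** *In Theorem 4, assume that $\mathcal L$ contains an open half space. Then $\mathcal L=\mathcal M$ is one of the following:*

(i) *the family of nonempty $H$-evenly convex sets;*

(ii) *the family of $O$-evenly convex sets, possibly with the member $\{0\}$ adjoined;*

(iii) *the family of $R$-evenly convex sets, possibly with the member $\{0\}$ adjoined.*

*Moreover, there are $A\in GL(n)$ and an increasing bijection $\theta$ of $\overline{\mathbb R}$ such that*
$$Tf(v)=\theta\big(f^Q(Av,\varepsilon)\big)\qquad(v\ne0),$$
*where $\varepsilon=1$, $0$, and $-1$, respectively.*

*Proof.* The half space is an intersection of sets $\{v\}^S$. Hence $S$ is unbounded and not closed, so it is an open half line. A nonzero factor in $S$ can be absorbed in $A$ and does not change $\mathcal L_S$. Thus we may take $S=(-\infty,\varepsilon)$ with $\varepsilon\in\{1,0,-1\}$. Then $f^S=f^Q(\cdot,\varepsilon)$. □

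In particular, no admissible family containing two of the three types admits a duality. The functions in case (i) satisfy $f(0)=-\infty$. Some normalization at the origin is necessary, since the corollary excludes the $H$-evenly convex sets with $\emptyset$ included.

**Corollary 2.** *Let $\mathcal L$ be an admissible family in $\mathbb R^n$, $n\ge3$, that is invariant under translations. Then there is no duality from $\mathcal F(\mathcal L)$ onto $\mathcal F(\mathcal M)$ for any admissible family $\mathcal M$ in any dimension $m\ge3$.*

*Proof.* If $0\in S$, every member of $\mathcal L_S$ contains the origin. If $0\notin S$, the only members of $\mathcal L_S^+$ containing the origin are $\{0\}$ and $\mathbb R^n$. In both cases, a suitable translate of a member as in (A3) is not a member. The claim follows from Theorem 4. □

The other intervals also give familiar dualities. The closed half lines give the polarities of closed convex sets containing the origin, of closed convex cones, and of pseudo-cones. The interval $[-1,1]$ gives the polarity of symmetric sets, and $\{0\}$ gives the orthogonal complement of subspaces.

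The following examples show the role of the assumptions.

**Example 1.** Let $n=2$ and $S=(-\infty,0)$. Let $\psi$ be a homeomorphism of the unit circle with $\psi(-x)=-\psi(x)$, extended to $\mathbb R^2$ by positive homogeneity. It permutes the open half planes bounded by lines through the origin. Hence $K\mapsto\psi(K^S)$ is a duality of $\mathcal L_S$. It is not of the form in Theorem 3 unless $\psi$ acts on rays as a linear map does. So the theorem fails in dimension two.

**Example 2.** The family consisting of $\{0\}$, the lines through the origin, and $\mathbb R^n$ satisfies (A1) and (A2), but not (A3). Exchanging $\{0\}$ with $\mathbb R^n$ and permuting the lines arbitrarily gives a duality.

**Example 3.** The intersections of closed unit balls form a family that satisfies (A1) and (A3) and is invariant under all rigid motions. It has the duality
$$K\mapsto\{v:\|v-x\|\le1\text{ for all }x\in K\},$$
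see [4]. Hence $SL(n)$ cannot be replaced by the rotation group in Theorem 3 or Corollary 2.

## 5 Conclusion

For $n\ge3$, we have determined all classes of evenly quasiconvex functions, defined by admissible families of level sets, between which a duality exists, together with all such dualities. Apart from changes of variables and values and the modification at the origin, each duality is the conjugate $f^S$ of an interval $S$. When an open half space is allowed as a level set, only the $H$-, $O$-, and $R$-quasiconjugates remain. Within this setting, the division into three types in [14] is forced, and no other reversible conjugate can merge them.

We have not classified the families in dimension two. Families that are not closed under arbitrary intersections, such as that of [7], and classes that are not defined by their level sets, such as the convex functions, are also outside our theorems.
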